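# Minimal-Order Stabilizers for Optimal Steady-State Control of Stable Plants with Soft Output Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many states a controller needs to hold a stable, strictly proper LTI plant at the optimum of a convex program, with local exponential stability, when only the DC gains and bounds on the plant dynamics are known. The input cost is strongly convex. The output cost consists of an optional strongly convex term and scalar convex terms, such as penalties on output limits. We construct a controller whose order is the largest rank attained by the equality constraints together with the output cost terms that are active at one time. If the equality constraints involve only outputs, and every output is subject to an unmeasured offset, then no locally Lipschitz time-invariant controller has lower order. Strictly proper controllers face topological obstructions and can need twice as many states. In a family of problems with at most two active limits, three states suffice for them exactly when the graph of jointly active limits is planar. For general convex piecewise-polynomial output costs and disturbance gains, their minimal order is not computable.

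## I. Introduction

An optimizing feedback controller may supervise hundreds of actuators and operating limits, of which only a few are binding at once. Congestion in a transmission network is a typical case. Standard designs nevertheless keep one state for each actuator or each limit, and it is natural to ask how much of this memory is needed.

We study the question within optimal steady-state (OSS) control [1], [2]; see [3] for a survey of feedback optimization. For a stable plant with $m$ inputs and $n_{\rm c}$ equality constraints, Simpson-Porco [1] proposed low-gain designs, in the tradition of [4], which use only DC gain information. The primal-dual design has $m+n_{\rm c}$ states, the two-loop design has $m$, and the inversion-based design has $n_{\rm c}$. A way to save integrators in special cases appears in [2]. Neither paper gives a lower bound.

Lower bounds on controller order usually come from the internal model principle [5]. They are known for linear regulation with restricted uncertainty [6], for local single-input nonlinear regulation [7], and for first-order optimization algorithms [8]. An internal model principle for feedback optimization is developed in [9]. In process control, changing active constraints are handled by selectors, which let several loops share an actuator [10]. To our knowledge, none of this work determines the order required when the active limits vary with the disturbance.

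*Contributions:* For the output costs of Assumption 2.2, we construct a locally exponentially stabilizing controller whose order is an explicit rank $\rho$ (Theorem 4.2). For pure limit penalties, $\rho$ is at most $n_{\rm c}$ plus the largest number of simultaneously active limits. Under the further conditions of Assumption 2.3, this order is minimal among all locally Lipschitz time-invariant controllers (Theorem 3.2). The construction uses direct feedthrough. Without feedthrough, and for penalties that are flat where inactive, $2\rho-n_{\rm c}$ states suffice (Theorem 4.4) and can be necessary (Theorem 4.5). If Assumptions 2.2 and 2.3 are dropped, the minimal order without feedthrough is not computable (Theorem 4.6). We also show that the stability claim for the inversion-based design of [1] needs an additional hypothesis.

## II. Problem Formulation

The plant is
$$
\dot x=Ax+Bu+B_ww,\qquad z=Cx+D_ww, \tag{1}
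$$
with $A$ Hurwitz, $u\in\mathbb R^m$, $z\in\mathbb R^r$, and a constant disturbance $w$. We omit a direct term from $u$ to $z$ so that no algebraic loop can arise. The DC gains are $G_u=-CA^{-1}B$ and $G_w=D_w-CA^{-1}B_w$. The desired steady state solves
$$
\begin{aligned}
\text{minimize}\quad & f_0(u)+g_0(z)\\
\text{subject to}\quad & z=G_uu+G_ww,\qquad 0=H_zz+H_uu+H_ww,
\end{aligned}\tag{2}
$$
where the last equation has $n_{\rm c}\ge0$ rows. Set $N:=H_zG_u+H_u$.

**Assumption 2.1 (Problem Data).** The functions $f_0,g_0$ are convex, with locally Lipschitz gradients on open convex domains. Moreover, $f_0$ is $m_f$-strongly convex and $\nabla f_0$ is onto $\mathbb R^m$. The matrix $N$ has full row rank, and (2) has a solution for each $w$ in a compact convex set $\mathcal W$.

This assumption is in force throughout. It allows barrier terms in $f_0$, and makes $(\nabla f_0)^{-1}$ globally Lipschitz. With $d=G_ww$ and $v=H_ww$, the KKT conditions are
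$$
\nabla f_0(u)+G_u^{\mathsf T}\nabla g_0(G_uu+d)+N^{\mathsf T}\nu=0,\qquad Nu+H_zd+v=0. \tag{3}
$$
Their generalized Jacobians in $(u,\nu)$ have the form $\left[\begin{smallmatrix}Q&N^{\mathsf T}\\N&0\end{smallmatrix}\right]$ with $Q\succeq m_fI$, and so are nonsingular. By the Lipschitz implicit function theorem [11, Sec. 7.1], the unique optimizer $(u^\star(w),z^\star(w))$ exists for $w$ near $\mathcal W$ and is locally Lipschitz in $(d,v)$.

As in [1], the controller measures $z$ and the constraint violation, and hence knows $v$. A *controller of order $k$* is any system
$$
\dot\xi=f_{\rm c}(\xi,z,v),\qquad u=k_{\rm c}(\xi,z,v),\qquad \xi\in\mathbb R^k, \tag{4}
$$
with $f_{\rm c},k_{\rm c}$ locally Lipschitz on an open set. It is *strictly proper* if $u=k_{\rm c}(\xi)$. It *solves the OSS problem* for a given plant and $w$ if the closed loop has exactly one equilibrium, and this equilibrium is locally exponentially stable and optimal for (2).

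Let $\mathcal P_\theta$ be the set of plants (1), of any dimension, with the given DC gains and with
$$
\|e^{At}\|\le\theta e^{-t/\theta}\ \ (t\ge0),\qquad \|B\|\le\theta,\qquad \|C\|\le\theta .
$$
Every plant (1) with these gains lies in some $\mathcal P_\theta$.

**Problem 2.1 (Minimal Order).** Find the least $k$ for which there is an open set $\mathcal W'\supset\mathcal W$ with the following property: for each $\theta$, one controller of order $k$ solves the OSS problem for all plants in $\mathcal P_\theta$ and all $w\in\mathcal W'$.

We denote this order by $k^\star$, and by $k^\star_{\rm sp}$ when only strictly proper controllers are admitted. Our formula for $k^\star$ concerns the following output costs.

**Assumption 2.2 (Output Cost).** We have
$$
g_0(z)=\psi_0(L_0z)+\sum\nolimits_{i=1}^{n_g}\psi_i(\ell_i^{\mathsf T}z),
$$
where each $\psi_i$ is convex with locally Lipschitz gradient on an open convex domain. The term $\psi_0$ is locally strongly convex or absent, and $\psi_1,\dots,\psi_{n_g}$ are functions of one variable.

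Let $I_i$ be the open set of points near which $\psi_i$ is affine. The *active set* at $z$ is $\mathcal A(z):=\{i\ge1:\ell_i^{\mathsf T}z\notin I_i\}$. Thus a quadratic limit penalty is active when its limit is reached or exceeded. Let $L_S$ stack $L_0$ and the rows $\ell_i^{\mathsf T}$, $i\in S$, and define
$$
\mathscr S:=\{\mathcal A(z^\star(w)):w\in\mathcal W\},\qquad
\rho:=\max_{S\in\mathscr S}\ \operatorname{rank}\begin{bmatrix}N\\L_SG_u\end{bmatrix}. \tag{5}
$$

**Assumption 2.3 (Output Constraints and Offsets).** $H_u=0$ and $G_w\operatorname{null}(H_w)=\mathbb R^r$.

The second condition says that every output can be shifted by an unmeasured disturbance. These shifts may be arbitrarily small, since $\mathcal W'$ can be any neighbourhood of $\mathcal W$. None of our constructions requires Assumption 2.3.

### A. Review of Low-Gain OSS Control

Let $T_u\in\mathbb R^{m\times q}$, $q=m-n_{\rm c}$, have orthonormal columns spanning $\operatorname{null}(N)$. Set $T_z:=G_uT_u$ and $y(z):=T_z^{\mathsf T}\nabla g_0(z)$. The feasible subspace optimality model of [1], [2] states that a steady state is optimal if and only if
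$$
T_u^{\mathsf T}\nabla f_0(u)+y(z)=0,\qquad e:=H_zz+H_uu+v=0. \tag{6}
$$
The two-loop design integrates both expressions. The inversion-based design integrates only $e$:
$$
\tau\dot\mu=e,\qquad u=(\nabla f_0)^{-1}\big(-G_u^{\mathsf T}\nabla g_0(z)-N^{\mathsf T}\mu\big). \tag{7}
$$

The path through $\nabla g_0$ in (7) is not slowed down by $\tau$, so stability of the reduced dynamics is insufficient. Take $f_0=\frac12|u|^2$, $g_0=\frac12z_2^2$, the constraint $z_1=0$, and the plant $\operatorname{diag}\big(\frac1{s+1},\frac{1-5s}{(s+1)^2}\big)$. Then (7) gives $u_2=-z_2$, and the closed loop has poles at $1$ and $2$ for every $\tau$. Hence [1, Thm. 4.2] does not hold as stated.

Under Assumption 2.2, define $\Lambda_S:=\operatorname{range}(T_z^{\mathsf T}L_S^{\mathsf T})$. The rank in (5) equals $n_{\rm c}+\dim\Lambda_S$. Inactive terms have locally constant derivatives, so for all $z'$ near a given $z$,
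$$
\mathcal A(z')\subseteq\mathcal A(z),\qquad y(z')-y(z)\in\Lambda_{\mathcal A(z)}. \tag{8}
$$
We fix a compact neighbourhood $\mathcal W_1$ of $\mathcal W$ on which the optimizer exists. When Assumption 2.2 holds, we use (8) to choose it so that every $\mathcal A(z^\star(w))$, $w\in\mathcal W_1$, is contained in a member of $\mathscr S$.

## III. A Lower Bound on the Controller Order

Penalty functions lead to nonsmooth controllers, so we avoid linearizing the closed loop. An equilibrium $\chi^\star$ of a locally Lipschitz system with flow $\Phi_t$ is locally exponentially stable if and only if, for some $t_1>0$ and $\varrho<1$,
$$
|\Phi_{t_1}(\chi)-\chi^\star|\le\varrho\,|\chi-\chi^\star|\quad\text{for all }\chi\text{ near }\chi^\star. \tag{9}
$$
By Gronwall's inequality, this property survives perturbations of the vector field of size $o(|\chi-\chi^\star|)$.

**Lemma 3.1 (Equilibrium State).** Suppose (4) solves the OSS problem for one plant and all $w$ in an open set. Then at each such $w$, the equilibrium controller state satisfies $|\xi^\star(w')-\xi^\star(w)|=O(|w'-w|)$ as $w'\to w$.

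*Proof:* Let $F(\chi,w)$ be the closed-loop vector field, and fix $w$. By (9) and Gronwall's inequality, near $\chi^\star$ we have
$$
(1-\varrho)|\chi-\chi^\star|\le|\Phi_{t_1}(\chi)-\chi|\le c\,|F(\chi,w)|.
$$
We now use a standard index argument [12]. The maps $(\Phi_t(\chi)-\chi)/t$, $0<t\le t_1$, extend continuously to $F(\cdot,w)$ at $t=0$. Near $\chi^\star$ they vanish only at $\chi^\star$, because nearby solutions converge. By (9), $F(\cdot,w)$ therefore has degree $\pm1$ on small balls about $\chi^\star$.

For a large constant $c'$ and $w'\neq w$ close to $w$, we have $|F(\chi,w')-F(\chi,w)|<|F(\chi,w)|$ on the sphere $|\chi-\chi^\star|=c'|w'-w|$. Thus $F(\cdot,w')$ has a zero inside this sphere, which must be the unique equilibrium. $\square$

**Theorem 3.2 (Lower Bound).** Let Assumptions 2.1–2.3 hold. For each open $\mathcal W'\supset\mathcal W$ there is $\theta_0$ such that every controller (4) solving the OSS problem for all plants in $\mathcal P_{\theta_0}$ and all $w\in\mathcal W'$ has order at least $\rho$.

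The idea is that a controller with too few states must follow some change of the optimizer without moving its state. It then acts as a static gain in that direction, and a suitable plant makes this gain destabilizing.

*Proof:* *Step 1: a family of optimal steady states.* Let $S=\mathcal A(z_0)$ attain the maximum in (5), where $z_0=z^\star(w_0)$. Let $\nu_0$ be the multiplier in (3), and put $v_0=H_ww_0$. Choose $R$ with $G_wR=I$ and $H_wR=0$. For $\zeta=(z,\nu)$ in the affine space $(z_0+\operatorname{null}H_z)\times\mathbb R^{n_{\rm c}}$, set
$$
\begin{aligned}
p(\zeta)&=-G_u^{\mathsf T}\nabla g_0(z)-N^{\mathsf T}\nu,\qquad u(\zeta)=(\nabla f_0)^{-1}(p(\zeta)),\\
w(\zeta)&=w_0+R\big(z-G_uu(\zeta)-G_ww_0\big).
\end{aligned}
$$
Then $H_ww(\zeta)=v_0$, and $(u(\zeta),z)$ is optimal for $w(\zeta)$ by (3). Fix a small open ball $\mathcal O$ about $(z_0,\nu_0)$ in this affine space, on which these maps are Lipschitz and $w(\zeta)\in\mathcal W'$.

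*Step 2: the input moves in $\rho$ directions.* Choose $S_0\subseteq S$ such that $\Lambda_{S_0}=\Lambda_S$ and the vectors $T_z^{\mathsf T}\ell_i$, $i\in S_0$, are independent. Since $H_zT_z=0$, the numbers $\ell_i^{\mathsf T}z$, $i\in S_0$, vary independently on $\mathcal O$.

For $i\in S_0$, the function $\psi_i'$ is locally Lipschitz, nondecreasing, and nonconstant on every neighbourhood of $\ell_i^{\mathsf T}z_0$. So $\psi_i''>0$ on a set of positive measure in each such neighbourhood. By the theorems of Fubini and Rademacher, there are $\varepsilon_0>0$ and a set $\mathcal O_1\subset\mathcal O$ of positive measure on which $p$ and $u$ are differentiable and $\psi_i''(\ell_i^{\mathsf T}z)\ge\varepsilon_0$ for all $i\in S_0$.

Consider the $\rho$-dimensional space of directions
$$
\mathcal D=\{(T_z\alpha,\nu'):\alpha\in\Lambda_S,\ \nu'\in\mathbb R^{n_{\rm c}}\}.
$$
For $\zeta\in\mathcal O_1$ and $0\ne\delta\in\mathcal D$, let $\delta p$, $\delta u$ and $\delta z=T_z\alpha$ be the derivatives along $\delta$. Let $m_0$ be a local convexity modulus of $\psi_0$. Convexity of the terms outside $S_0$ gives
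$$
-\alpha^{\mathsf T}T_u^{\mathsf T}\delta p\ \ge\ m_0|L_0T_z\alpha|^2+\varepsilon_0\sum\nolimits_{i\in S_0}(\ell_i^{\mathsf T}T_z\alpha)^2\ \ge\ c|\alpha|^2
$$
with $c>0$, because $L_{S_0}T_z$ is injective on $\Lambda_S$. If $\alpha=0$, then $\delta p=-N^{\mathsf T}\nu'\ne0$. As $p=\nabla f_0(u)$ and $\nabla f_0$ is locally Lipschitz, we conclude that
$$
\delta u\ne0,\qquad|\delta z|\le c_1|\delta u|, \tag{10}
$$
where $c_1$ does not depend on $\zeta$ or $\delta$.

Choose $\theta_0$ so that $\mathcal P_{\theta_0}$ contains every plant
$$
\dot x_1=-x_1+u,\quad \dot x_2=-x_2+x_1,\quad z=G_ux_1+4\Delta(x_1-x_2)+G_ww \tag{11}
$$
with $\|\Delta\|\le c_1+\frac12\|G_u\|$. No choice so far depends on a controller.

*Step 3: a direction in which the controller is static.* Suppose a controller of order $k<\rho$ succeeds. The equilibrium equations involve the plant only through its DC gains, so $\xi(\zeta):=\xi^\star(w(\zeta))$ is the same for all plants. By Lemma 3.1 this map is pointwise Lipschitz, and hence differentiable almost everywhere by Stepanov's theorem [13, 3.1.9].

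Take a point of differentiability $\zeta=(\bar z,\bar\nu)\in\mathcal O_1$, and write $\bar\xi=\xi(\zeta)$, $\bar u=u(\zeta)$. Since $k<\dim\mathcal D$, some nonzero $\delta\in\mathcal D$ satisfies $\xi(\zeta+s\delta)=\bar\xi+o(s)$. The equilibrium equations at $\zeta+s\delta$ and the Lipschitz property of the controller yield
$$
f_{\rm c}(\bar\xi,\bar z+s\,\delta z,v_0)=o(s),\qquad
k_{\rm c}(\bar\xi,\bar z+s\,\delta z,v_0)=\bar u+s\,\delta u+o(s). \tag{12}
$$

*Step 4: a destabilizing plant.* Take $w=w(\zeta)$ and the plant (11) with
$$
\Delta=(\delta z-\tfrac12G_u\delta u)\,\delta u^{\mathsf T}/|\delta u|^2 .
$$
By (10), this plant lies in $\mathcal P_{\theta_0}$. Along the curve
$$
x_1=\bar u+\tfrac12\epsilon e^t\delta u,\qquad x_2=\bar u+\tfrac14\epsilon e^t\delta u,\qquad\xi=\bar\xi,
$$
its output is $\bar z+\epsilon e^t\delta z$. By (12), the curve satisfies the closed-loop equations up to an error $o(\epsilon)$, uniformly on any interval $[0,t_1]$. The true solution with the same initial state therefore stays within $o(\epsilon)$ of it. Its distance from the equilibrium grows by the factor $e^{t_1}+o(1)$, which contradicts (9). $\square$

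## IV. Stabilizers of Low Order

### A. Stabilizers with Feedthrough

We first repair (7) by adding a filter, and then compress the filter state.

*1) Filtered Inversion:* Consider the controller of order $m$
$$
\tau\dot\mu=\kappa e,\qquad\tau\dot\lambda=-\lambda+y(z),\qquad u=(\nabla f_0)^{-1}(-T_u\lambda-N^{\mathsf T}\mu). \tag{13}
$$
It is a mirror-descent [14] version of the two-loop design.

**Proposition 4.1 (Filtered Inversion).** Under Assumption 2.1 there is $\kappa>0$ with the following property. For each $\theta$ there is $\tau^\star$ such that (13) solves the OSS problem for all $\tau>\tau^\star$, all plants in $\mathcal P_\theta$, and all $w\in\mathcal W_1$.

*Proof:* The map $(\lambda,\mu)\mapsto p:=-T_u\lambda-N^{\mathsf T}\mu=\nabla f_0(u)$ is a linear bijection. By (6), the equilibrium is therefore unique and optimal.

Put $J_w(u)=f_0(u)+g_0(G_uu+G_ww)$. Let $\beta$ be a Lipschitz constant for $\nabla f_0$, $\nabla g_0$ and $\nabla J_w$ near the optimizers, uniform over $\mathcal W_1$. Define $\tilde u=u-u^\star$ and $\tilde x=x+A^{-1}(Bu+B_ww)$, so that
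$$
z=G_uu+G_ww+C\tilde x,\qquad \dot{\tilde x}=A\tilde x+A^{-1}B\dot u \tag{14}
$$
almost everywhere in time. The projection $\Pi=T_uT_u^{\mathsf T}=I-N^\dagger N$ annihilates $\nabla J_w(u^\star)$. Hence, near the equilibrium,
$$
\tau\dot p=-\Pi\big(\nabla J_w(u)-\nabla J_w(u^\star)\big)-\kappa N^{\mathsf T}N\tilde u+O(|\tilde x|).
$$
Here and below, constants depend only on the problem data, $\kappa$ and $\theta$.

Let $\varphi$ be the convex conjugate of $f_0$, and set
$$
E_1=\varphi(p)-\varphi(p^\star)-u^{\star\mathsf T}(p-p^\star).
$$
Locally, $\frac{m_f}2|\tilde u|^2\le E_1\le\frac\beta2|\tilde u|^2$ and $\dot E_1=\tilde u^{\mathsf T}\dot p$. For $\kappa>\beta^2\|N^\dagger\|^2/(2m_f)$ we obtain
$$
\begin{aligned}
\tau\dot E_1&\le-m_f|\tilde u|^2+\beta\|N^\dagger\||N\tilde u||\tilde u|-\kappa|N\tilde u|^2+c|\tilde u||\tilde x|\\
&\le-\tfrac{m_f}2|\tilde u|^2+c|\tilde u||\tilde x|.
\end{aligned}
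$$
Let $A^{\mathsf T}P+PA=-I$. Then $\|P\|\le\theta^3/2$ and $\|A^{-1}B\|\le\theta^3$, while $|\dot u|\le|\dot p|/m_f$. After enlarging $c$, the function $E=E_1+\tilde x^{\mathsf T}P\tilde x$ satisfies
$$
\dot E\le-\frac{m_f}{2\tau}|\tilde u|^2+\frac c\tau|\tilde u||\tilde x|-\Big(1-\frac c\tau\Big)|\tilde x|^2 . \tag{15}
$$
This is negative definite for $\tau>c+c^2/(2m_f)$. The coordinates $(\tilde x,\tilde u)$ are locally bi-Lipschitz, so local exponential stability follows. $\square$

*2) Compressed Inversion:* Let $a=\rho-n_{\rm c}$. Choose $V\in\mathbb R^{a\times q}$ that is injective on each $\Lambda_S$, $S\in\mathscr S$. Almost every $V$ will do, since these are finitely many subspaces of dimension at most $a$. Choose matrices $M_S$ with $M_SV\lambda=\lambda$ for all $\lambda\in\Lambda_S$.

We blend these matrices using the measured slacks:
$$
s_i(z)=\min\{1,\operatorname{dist}(\ell_i^{\mathsf T}z,\mathbb R\setminus I_i)\},\quad
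\gamma_S=\prod_{i\notin S}s_i,\quad
M(z)=\frac{\sum_S\gamma_S(z)M_S}{\max\{\varepsilon,\sum_S\gamma_S(z)\}} .
$$
The sums run over the maximal members of $\mathscr S$. Note that $\gamma_S(z)>0$ exactly when $\mathcal A(z)\subseteq S$. Thus $\sum_S\gamma_S$ has a positive minimum on $z^\star(\mathcal W_1)$, and we take $\varepsilon>0$ below it. The map $M$ is Lipschitz, and
$$
M(z)V\lambda=\lambda\qquad\text{for all } z\in z^\star(\mathcal W_1),\ \lambda\in\Lambda_{\mathcal A(z)}. \tag{16}
$$
The proposed controller has state $(\mu,\eta)\in\mathbb R^{n_{\rm c}}\times\mathbb R^a$:
$$
\begin{aligned}
\tau\dot\mu&=\kappa e, &\qquad \lambda&=y(z)+M(z)\big(\eta-Vy(z)\big),\\
\tau\dot\eta&=-\eta+Vy(z), & u&=(\nabla f_0)^{-1}(-T_u\lambda-N^{\mathsf T}\mu).
\end{aligned}\tag{17}
$$
The state $\eta$ stores the marginal costs of the active terms, and the measurement identifies the terms to which they belong. The feedthrough vanishes to first order at every optimal equilibrium.

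**Theorem 4.2 (Minimal-Order Stabilizer).** Let Assumptions 2.1 and 2.2 hold, and take $\kappa,\tau^\star$ from Proposition 4.1. Then (17) solves the OSS problem for all $\tau>\tau^\star$, all plants in $\mathcal P_\theta$, and all $w\in\mathcal W_1$. Hence $k^\star\le\rho$. If Assumption 2.3 also holds, then
$$
k^\star=\max_{w\in\mathcal W}\ \operatorname{rank}\begin{bmatrix}N\\L_{\mathcal A(z^\star(w))}G_u\end{bmatrix}.
$$

*Proof:* At any equilibrium $\eta=Vy(z)$, so $\lambda=y(z)$ and (6) holds. The equilibrium is therefore unique and optimal.

Write $M_\star=M(z^\star)$, $\tilde y=y(z)-y(z^\star)$ and $\tilde\eta=\eta-Vy(z^\star)$. By (8) and (16), $M_\star V\tilde y=\tilde y$ for $z$ near $z^\star$. Consequently
$$
\lambda=\hat\lambda+\big(M(z)-M_\star\big)(\tilde\eta-V\tilde y),\qquad\hat\lambda:=y(z^\star)+M_\star\tilde\eta .
$$
The difference $\lambda-\hat\lambda$ is of second order in the distance from equilibrium. By the remark after (9), it suffices to prove stability with $\hat\lambda$ in place of $\lambda$. In that system,
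$$
\tau\dot{\hat\lambda}=-M_\star\tilde\eta+M_\star V\tilde y=-\hat\lambda+y(z).
$$
So $(x,\hat\lambda,\mu)$ locally obeys exactly the closed loop (1), (13), and converges exponentially by Proposition 4.1. The remaining equation $\tau\dot{\tilde\eta}=-\tilde\eta+V\tilde y$ is a stable filter driven by this subsystem. This proves local exponential stability, and Theorem 3.2 gives the final equality. $\square$

The compression requires no increase in $\tau$. Under Assumptions 2.1–2.3, the theorem also locates the designs of [1]. The order $n_{\rm c}$ of (7) is achievable exactly when $L_ST_z=0$ for all $S\in\mathscr S$. The order $m$ of the two-loop design cannot be lowered when $g_0$ is strongly convex and $G_u$ has full column rank.

### B. Strictly Proper Stabilizers

A strictly proper controller must also remember which limits are active. This turns the question of order into one about embeddings.

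**Lemma 4.3 (Embedding Criteria).** Let Assumption 2.1 hold.

1. If $u^\star(\mathcal W_1)$ has a bi-Lipschitz embedding $h$ into $\mathbb R^k$, then $k^\star_{\rm sp}\le k$, and global exponential stability is achievable at order $k$.
2. If a strictly proper controller of order $k$ solves the OSS problem for one plant and all $w$ near $\mathcal W$, then $u^\star=k_{\rm c}\circ\xi^\star$ with $\xi^\star:\mathcal W\to\mathbb R^k$ continuous.

*Proof:* Part 2 follows from Lemma 3.1. For part 1, extend $(d,v)\mapsto h(u^\star)$ and $h^{-1}$ componentwise to globally Lipschitz maps $\sigma$ and $\pi$. Following the internal model control structure [15], take
$$
\tau\dot\xi=-\xi+\sigma(z-G_uu,v),\qquad u=\pi(\xi).
$$
By (14), $z-G_uu=d+C\tilde x$. So $\tilde\xi=\xi-\sigma(d,v)$ satisfies $\tau\dot{\tilde\xi}=-\tilde\xi+O(|\tilde x|)$ globally, and $|\dot u|=O(|\dot\xi|)$. The function $|\tilde\xi|^2+\tilde x^{\mathsf T}P\tilde x$ then obeys (15) globally, with $\tilde\xi$ in place of $\tilde u$ and $2$ in place of $m_f/2$. At the equilibrium, $u=\pi(\sigma(d,v))=u^\star$. $\square$

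Unlike (17), this controller evaluates the solution map of (2).

*1) An Upper Bound:* Define
$$
\rho_2:=\max_{S,S'\in\mathscr S}\operatorname{rank}\begin{bmatrix}N\\L_{S\cup S'}G_u\end{bmatrix}\ \le\ \min\{m,\,2\rho-n_{\rm c}\}.
$$
The next result uses the same argument as the recovery of $a$-sparse vectors from $2a$ measurements [16].

**Theorem 4.4 (Strictly Proper Stabilizer).** Let Assumptions 2.1 and 2.2 hold, with $\psi_i'=0$ on $I_i$ for each $i\ge1$. Then $k^\star_{\rm sp}\le\rho_2$, and global exponential stability is achievable at order $\rho_2$.

*Proof:* Choose $V\in\mathbb R^{(\rho_2-n_{\rm c})\times q}$ injective on every $\Lambda_S+\Lambda_{S'}$, and set
$$
h(u)=\big(VT_u^{\mathsf T}\nabla f_0(u),\,N\nabla f_0(u)\big).
$$
For $w\in\mathcal W_1$, the vector $T_u^{\mathsf T}\nabla f_0(u^\star)=-y(z^\star)$ lies in some $\Lambda_S$, $S\in\mathscr S$. Any two optimal inputs therefore satisfy
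$$
|h(u)-h(u')|\ge c|\nabla f_0(u)-\nabla f_0(u')|\ge c\,m_f|u-u'|.
$$
As $h$ is Lipschitz on compact sets, Lemma 4.3 applies. $\square$

*2) Topological Obstructions:* Let $\mathcal K$ be a simplicial complex on $\{1,\dots,m\}$, that is, a family of subsets closed under taking subsets. Consider the problem with $n_{\rm c}=0$ and
$$
\begin{gathered}
G_u=I,\quad G_w=-I,\quad f_0=\tfrac12|u|^2,\quad g_0=\tfrac12\sum\nolimits_i\min(0,z_i+1)^2,\\
\mathcal W=\operatorname{conv}\{(1+\tfrac1m)\mathbf 1_F:F\in\mathcal K\},
\end{gathered}\tag{18}
$$
where $\mathbf 1_F$ is the indicator vector of $F$. Here $u_i$ is a supply and $w_i$ a demand, shortfalls above one are penalized, and $\mathcal K$ lists the sets of demands that can peak together.

**Theorem 4.5 (Doubling and Planarity).** For the problem (18):

1. If $\mathcal K$ consists of all sets of size at most $a$, where $a\ge1$ and $m\ge2a+1$, then $k^\star=a$ and $k^\star_{\rm sp}=2a$.
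2. If $\mathcal K$ is a graph with at least one edge, then $k^\star=2$. Moreover, $k^\star_{\rm sp}\le3$ if the graph is planar, and $k^\star_{\rm sp}=4$ otherwise.

The lower bounds $2a$ and $4$ hold even for a single, exactly known plant.

*Proof:* Direct calculation gives $u_i^\star=\frac12(w_i-1)_+$, where $s_+=\max(s,0)$. Limit $i$ is active exactly when $w_i\ge1$. For $S\notin\mathcal K$ and $w\in\mathcal W$,
$$
\sum\nolimits_{i\in S}w_i\le(|S|-1)(1+\tfrac1m)<|S|.
$$
Hence $\mathscr S=\mathcal K$, and $u^\star(\mathcal W_1)$ lies in
$$
\operatorname{cone}(\mathcal K):=\{u\ge0:\operatorname{supp}u\in\mathcal K\}.
$$
Theorems 4.2 and 4.4 give the values of $k^\star$ and the upper bounds $2a$ and $4$.

A planar graph has a straight-line drawing without crossings, by Fáry's theorem [17]. If vertex $i$ is drawn at $x_i\in\mathbb R^2$, the linear map $h(u)=\sum_iu_i\,(x_i,1)\in\mathbb R^3$ is injective on $\operatorname{cone}(\mathcal K)$. Differences of points of this cone form a finite union of polyhedral cones, which is closed and meets $\operatorname{null}(h)$ only at zero. So $h$ is bi-Lipschitz on the cone, and $k^\star_{\rm sp}\le3$.

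For the lower bounds, call a continuous map $b:\mathbb S^k\to\operatorname{cone}(\mathcal K)$ *separating* if $b(\omega)$ and $b(-\omega)$ always have disjoint supports and are never both zero. Given such a map, put
$$
w(\omega)=\frac{(1+\frac1m)\,b(\omega)}{\max\{|b(\omega)|_\infty,|b(-\omega)|_\infty\}}\in\mathcal W .
$$
One of $w(\pm\omega)$ has a coordinate equal to $1+\frac1m$ at which the other vanishes. Their optimal inputs differ, so $\xi^\star(w(\omega))\ne\xi^\star(w(-\omega))$ by Lemma 4.3. The Borsuk–Ulam theorem [18] states that every continuous map $\mathbb S^k\to\mathbb R^k$ identifies some antipodal pair. The controller order must therefore exceed $k$.

Separating maps come from the van Kampen–Flores construction [18], which we write in terms of medians. For $\omega\in\mathbb R^{2a+1}$ with zero sum, let
$$
b_a(\omega)=\big(\omega-\operatorname{median}(\omega)\mathbf 1\big)_+ .
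$$
This vector has at most $a$ nonzero entries. The supports of $b_a(\pm\omega)$ are disjoint, and both are empty only if $\omega=0$. The unit sphere of the zero-sum subspace is $\mathbb S^{2a-1}$, which proves part 1.

Likewise, $b_2$ is a separating map on $\mathbb S^3$ for $K_5$, and $(\omega,\omega')\mapsto(b_1(\omega),b_1(\omega'))$ is one for $K_{3,3}$. By Kuratowski's theorem [17], a nonplanar graph contains a subdivision of one of these. Extend the homeomorphism onto the subdivision to the cones by positive homogeneity. Disjoint edges or vertices are sent to vertex-disjoint paths or vertices, so the composed map is still separating. Thus $k^\star_{\rm sp}\ge4$. $\square$

*3) General Convex Costs:* We now drop Assumptions 2.2 and 2.3. We use Novikov's theorem in the following form [19, Thm. 3.1]: there is a computable sequence of triangulated closed connected $5$-manifolds, each either a piecewise-linear (PL) sphere or not simply connected, for which no algorithm decides which case holds. It was used in [19] to show that embeddability of complexes is undecidable, and our reduction is in the same spirit.

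**Theorem 4.6 (Undecidability).** No algorithm decides whether $k^\star_{\rm sp}\le6$ for problems satisfying Assumption 2.1. This holds even if $n_{\rm c}=0$, $f_0=\frac12|u|^2$, $\mathcal W$ is a cube, and $g_0$ is a $C^2$ piecewise polynomial with rational coefficients.

*Proof:* Let $\mathcal K$ triangulate one of Novikov's manifolds $\Sigma$. After barycentric subdivision, the faces of $\mathcal K$ are exactly the sets of pairwise adjacent vertices. With $m$ vertices, define
$$
\phi_i(w)=(w_i)_+^3\prod\nolimits_j(w_i-w_j)_+^3,
$$
where $j\ne i$ ranges over the vertices not adjacent to $i$. Nonadjacent vertices satisfy $\phi_i\phi_j=0$, so $\phi(\mathbb R^m)\subseteq\operatorname{cone}(\mathcal K)$. On $\operatorname{cone}(\mathcal K)$, each $\phi_i(w)$ is a fixed positive power of $w_i$, so $\phi$ is injective there.

Take $\mathcal W=[0,1]^m$, $G_u=\operatorname{col}(I,0)$, $G_w=\operatorname{col}(0,I)$, and
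$$
g_0(z_1,z_2)=\tfrac12|z_1-2\phi(z_2)|^2+c|z_2|^2\quad\text{on }(-1,2)^{2m}.
$$
The Hessian of the first term is a positive semidefinite matrix plus a bounded term in the $(z_2,z_2)$ block. So $g_0$ is convex for a computable integer $c$. The optimizer is $u^\star=\phi(w)$.

If $\Sigma$ is a PL sphere, each set $\{u\in\operatorname{cone}(\mathcal K):\mathbf 1^{\mathsf T}u\le t\}$, $t>0$, is a PL $6$-ball. It has a PL, and hence bi-Lipschitz, embedding into $\mathbb R^6$. Lemma 4.3 gives $k^\star_{\rm sp}\le6$.

Conversely, suppose $k^\star_{\rm sp}\le6$. Since $k_{\rm c}\circ\xi^\star=\phi$, the map $\xi^\star$ embeds the compact cone
$$
X=\{w\in\operatorname{cone}(\mathcal K):\mathbf 1^{\mathsf T}w\le1\}
$$
over $\Sigma$ into $\mathbb R^6$. Removing the apex and the base leaves $\Sigma\times(0,1)$, whose image $U$ is open by invariance of domain.

Take a punctured open ball about $\xi^\star(0)$ that misses the image of the base. Its intersection with $U$ is nonempty and open, and is relatively closed because $\xi^\star(X)$ is compact. So $U$ contains the punctured ball, which is simply connected. Every loop in $U$ can be pushed towards the apex into this set and contracted there. Hence $\Sigma$ is simply connected, and must be the PL sphere. Deciding whether $k^\star_{\rm sp}\le6$ would thus contradict Novikov's theorem. $\square$

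## V. Examples

### A. One State for Many Limits

Take (18) with $m\ge3$ demands, at most one of which peaks at a time. Then $y_i(z)=\min(0,z_i+1)$, and we may choose $V=\mathbf 1^{\mathsf T}$. The controller (17) becomes
$$
\tau\dot\eta=-\eta+\sum_jy_j,\qquad
u_i=-y_i-\frac{\prod_{j\ne i}s_j}{\max\{\varepsilon,\sum_l\prod_{j\ne l}s_j\}}\Big(\eta-\sum_jy_j\Big).
$$
When only limit $i$ is active and $z$ is near its optimal value, this reads $u_i=-\eta$ with all other inputs zero. The single state passes continuously from one limit to another as the slacks change. The best strictly proper controller has two states, while the two-loop design has $m$.

### B. Frequency Control with Line Limits

Consider the frequency regulation problem of [1], where $m$ generators with costs $J_i$ regulate one frequency measurement and $N=\mathbf 1^{\mathsf T}$. Add measured line flows to $z$, with quadratic penalties on overloads, and suppose Assumption 2.1 holds.

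If at most $a$ lines are at or beyond their limits in any optimal dispatch, then (17) has at most $1+a$ states, whatever the size of the network. This number is necessary if Assumption 2.3 holds and some $a$ jointly congested lines have sensitivity rows that, together with $\mathbf 1^{\mathsf T}$, are independent. Without line limits, (17) reduces to $\tau\dot\mu=\kappa e$ and $u_i=(\nabla J_i)^{-1}(-\mu)$, which is the gather-and-broadcast controller [20].

## VI. Conclusions

Under Assumptions 2.1–2.3, the minimal order of an OSS controller is the largest rank of the equality constraints together with the active output cost terms. A compressed inversion-based design attains it. For penalties that are flat where inactive, removing feedthrough at most doubles the number of states beyond $n_{\rm c}$, and this factor is sharp.

The minimal controller is proved stable only locally, and we do not know whether global stability is achievable at the same order. Exact formulas for $k^\star$ with general convex output costs, or without Assumption 2.3, also remain open.
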